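# Private and outlier-resistant asymptotic equivalence of nonparametric regression and the Gaussian location problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider random design regression on $[0,1]^d$ with standard Gaussian errors. The design density is known and bounded away from zero and infinity, and the regression function lies in a Sobolev ball of known smoothness $\alpha>d/2$. We ask when $n$ observations can be mapped, with vanishing error in total variation, into the infinite dimensional Gaussian location problem of sample size $n^*\le n$, by a map that is differentially private or that withstands adversarial outliers.

For every sequence $n^*\to\infty$ the answer is governed by one explicit number $\kappa_n$. A map satisfying Gaussian differential privacy with parameter $\mu_n$ exists if and only if $\mu_n\kappa_n\to\infty$. A map withstanding $k_n$ outliers exists if and only if $k_n=o(\kappa_n)$. The same conditions decide whether one can release a synthetic regression sample of size $n^*$ with asymptotically the correct law. When they hold with $n^*=n$, one release is asymptotically as good as the original data for all decision problems with uniformly bounded loss.

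For $\alpha<d$ the conditions for $n^*=n$ are the same as for asymptotic relative sufficiency, which asks only that $n^*/n\to1$. For $\alpha=d$ they differ by a logarithm, and for $\alpha>d$ by a power of $n$.

**Key words:** Nonparametric regression; Random design; Equivalence; Relative sufficiency; Differential privacy; Outliers.

## 1 Introduction

Much of the theory of nonparametric regression is worked out in a Gaussian location problem and then carried back to the regression. Asymptotic equivalence in the sense of Le Cam (1986) justifies this practice. See Brown and Low (1996) for fixed designs, and Brown, Cai, Low and Zhang (2002) and Reiß (2008) for random ones.

Brown and Zhao, referred to below as BZ, treat the equivalence map as an algorithm to be applied to data. They bin the observations, compute series coefficients, add a little Gaussian noise, and complete the series with uninformative variables. They expect the added noise to be dispensable in most applications. They also introduce *asymptotic relative sufficiency*, in which the location problem has a slightly smaller sample size $n^*$ with $n^*/n\to1$.

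An algorithm that averages and then adds noise may do more than reproduce a distribution. Its output may depend so little on any one observation that it can be published, and that a number of false records cannot disturb it. If so, privacy and robustness could be obtained once, in the map, for all procedures of the Gaussian theory together. We determine exactly when this is possible.

The model is described in Section 2. It has standard Gaussian errors, a known design density bounded above and below, and a Sobolev ball with $s=\alpha/d>1/2$. For $n^*\le n$ put

$$\gamma=1-\frac{n^*}{n}+n^{-1/(4s+2)},\qquad L=\log(2+1/\gamma),$$

$$\kappa=\kappa_n=\frac{n}{(n^*)^{(2s+1)/(4s)}\,\Psi^{1/2}},\qquad
\Psi=\begin{cases}1,&1/2<s<1,\\ L^2,&s=1,\\ \gamma^{1/s-1}L,&s>1.\end{cases}\tag{1}$$

Suppose $n^*\to\infty$. Theorem 5.1 says that a $\mu$-private map into the location problem of size $n^*$ exists if and only if $\mu\kappa\to\infty$. A map resistant to $k$ outliers exists if and only if $k=o(\kappa)$. The critical values in the two principal cases are as follows.

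| | some $n^*$ with $n^*/n\to1$ | $n^*=n$ |
|---|---|---|
| $1/2<s<1$ | $n^{(2s-1)/(4s)}$ | $n^{(2s-1)/(4s)}$ |
| $s=1$ | $n^{1/4}$ | $n^{1/4}/\log n$ |
| $s>1$ | $n^{(2s-1)/(4s)}$ | $n^{(4s-1)/(8s+4)}/\sqrt{\log n}$ |

Thus the notion introduced by BZ is, in this setting, strictly less demanding than equivalence as soon as $\alpha\ge d$.

The map has four steps.

(i) Subtract a crude private pilot estimate.

(ii) Clip the residuals, at a different height for each resolution level, by a randomized rule that nearly preserves their Gaussian moments.

(iii) Compute local empirically orthonormal coefficients and add Gaussian noise.

(iv) Rescale the fine levels and complete the series with pure noise.

The necessity of the first column comes from a two point problem. The extra factor in the second has another source. An accurate map must reproduce many score statistics so closely that little room is left for noise. A few large but plausible errors can then move a score by more than the noise can hide.

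We remark on some related work. For parametric models, Smith (2011) constructs efficient private estimators and Awan and Cai (2025) construct efficient synthetic data. Raskhodnikova, Sivakumar, Smith and Swanberg (2021) study private sampling from discrete distributions. For nonparametric regression, Cai, Wang and Zhang (2023) and Cai, Chakraborty and Vuursteen (2024) obtain private minimax rates for particular losses. When $d=1$, the rate for integrated squared error is unaffected by privacy down to a privacy parameter of order $n^{-\alpha/(2\alpha+1)}$. For $\alpha=2$ this is $n^{-2/5}$, while our two thresholds are $n^{-3/8}$ and $n^{-7/20}\sqrt{\log n}$. Cai and Zhou (2009) prove equivalence results for bin medians under heavy tailed errors, without an adversary. We know of no earlier nonparametric equivalence theorem under a privacy constraint or adversarial contamination.

Several ingredients are borrowed. Empirical Gram–Schmidt orthogonalization is the device of Reiß (2008), which we apply locally to bases like those of Alpert (1993). Clipped wavelet coefficients with Gaussian noise appear in Cai, Chakraborty and Vuursteen (2024). The connection between privacy and robustness goes back to Dwork and Lei (2009); see also Asi, Ullman and Zakynthinou (2023). Coupling bounds for private tests are standard; see Canonne et al. (2019). Lemma 4.4 uses the tolerance of total variation to small changes of variance, which also underlies the sample amplification of Axelrod, Garg, Sharan and Valiant (2020).

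## 2 Formulations

### 2.1 The regression problem

One observes $\mathbf x=((X_i,Y_i))_{i\le n}$, where

$$Y_i=f(X_i)+e_i .$$

The $X_i$ are independent with law $H$ on $[0,1]^d$. The $e_i$ are independent $N(0,1)$ variables, independent of the $X_i$. The density $h$ of $H$ is known and bounded away from $0$ and $\infty$. It need not be smooth.

The function $f$ belongs to the ball $\mathscr F=\{f:\|f\|_{W_2^\alpha}\le B\}$, where $B>0$ and $s=\alpha/d>1/2$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(H)$. Vectors carry the Euclidean norm $|\cdot|$ and matrices the operator norm. The positive constants $c,C$ depend only on $d,\alpha,B$ and the bounds on $h$. The symbol $[y]_T$ denotes $y$ clipped to $[-T,T]$.

### 2.2 The location problem

The location problem of size $n$ consists of the coefficients, in any orthonormal basis of $L_2[0,1]^d$, of

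$$dZ_n(t)=f(t)\,dt+(nh(t))^{-1/2}\,dW(t).$$

For $d=1$ this is the general location problem of BZ. It is equivalent to observe the variables $\int\psi h\,dZ_n$, with $\psi$ running through an orthonormal basis of $L_2(H)$. These are independent $N(\langle f,\psi\rangle,1/n)$. We denote the law of $Z_n$ by $G_{n,f}$.

### 2.3 Piecewise polynomials and Sobolev balls

There are $m_l=2^{ld}$ dyadic cubes of side $2^{-l}$. Let $\mathscr P_l$ consist of the functions that are polynomials of degree at most $\lfloor\alpha\rfloor$ on each of them, and let $\mathscr P_{-1}=\{0\}$. Let $P_l$ be the $L_2(H)$ projection onto $\mathscr P_l$.

We use two standard facts. The first follows from Whitney's inequality and the description of $W_2^\alpha$ by moduli of smoothness (DeVore and Popov, 1988):

$$\sum_{l\ge0}m_l^{2s}\|f-P_{l-1}f\|^2\le C,\qquad f\in\mathscr F.\tag{2}$$

The second is the discrete $J$-method of interpolation (Bergh and Löfström, 1976). If $r>\alpha$ is a fixed integer, $\|f_l\|\le c_l$ and $\|f_l\|_{W_2^r}\le2^{lr}c_l$, then

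$$\Big\|\sum_l f_l\Big\|_{W_2^\alpha}^2\le C\sum_l m_l^{2s}c_l^2.\tag{3}$$

A *block* $Q$ of level $l\ge1$ is a dyadic cube of side $2^{-(l-1)}$. There is also one block of level $0$, a separate copy of the unit cube. For a block $Q$ of level $l$, let the vector $p_Q$ be an orthonormal basis of the members of $\mathscr P_l$ supported on $Q$. Order it so that its first entries span the members of $\mathscr P_{l-1}$ supported on $Q$. Call the vector of remaining entries $\psi_Q$.

The $\psi_Q$ together form an orthonormal basis of $L_2(H)$. The length of $p_Q$ is bounded, and $|p_Q(t)|^2\le Cm_l$. Put $\theta_Q=\langle f,\psi_Q\rangle$.

Every $g\in\mathscr P_l$ satisfies $\|g\|_\infty\le Cm_l^{1/2}\|g\|$. Summing over levels and using (2) gives

$$\|f-P_lf\|_\infty\le Cm_l^{1/2-s},\qquad \|f\|_\infty\le C.\tag{4}$$

## 3 Private and Resistant Equivalence

### 3.1 A counterexample

Bounded influence does not by itself protect a total variation approximation. Consider the clipped mean $n^{-1}\sum_i[Y_i]_T$. By changing one response an adversary can make it rational. Its law is then at total variation distance one from every nondegenerate normal law. Added noise removes this difficulty, and the question is how much noise the equivalence can afford.

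### 3.2 Definitions

A *map* is a Markov kernel $K_n$ defined on all of $([0,1]^d\times\mathbb R)^n$. It does not depend on $f$. A sequence of maps *yields* $Z_{n^*}$ if

$$\sup_{f\in\mathscr F}\|\mathcal L_f(K_n(\mathbf x))-G_{n^*,f}\|_{TV}\to0.\tag{5}$$

Here $\|P-P'\|_{TV}=\sup_A|P(A)-P'(A)|$. Under (5), any procedure applied to the output has asymptotically the same risk as in the location problem, uniformly over $f$, over procedures, and over losses bounded by one.

An *attack of size $k$* replaces $\mathbf x$ by a sample differing from it in at most $k$ pairs. It may be randomized and may depend on $f$ and $\mathbf x$. It does not see the randomization inside $K_n$. The maps are **$k$-resistant** if (5) holds for the attacked sample, uniformly over all such attacks.

A map is **$\mu$-private** if, for all samples $\mathbf x,\mathbf x'$ differing in one pair and all events $A$,

$$K_n(\mathbf x,A)\le\Phi\big(\Phi^{-1}(K_n(\mathbf x',A))+\mu\big).\tag{6}$$

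This is the Gaussian differential privacy of Dong, Roth and Su (2022). It protects both $X_i$ and $Y_i$, and it is required of all samples.

Inequality (6) holds for the pair $N(a,I)$, $N(a',I)$ when $|a-a'|\le\mu$. Its right side is concave in $K_n(\mathbf x',A)$, so it is preserved by mixing and by further randomized processing. It implies

$$\|K_n(\mathbf x)-K_n(\mathbf x')\|_{TV}\le k\mu\quad\text{if }\mathbf x,\mathbf x'\text{ differ in at most }k\text{ pairs}.\tag{7}$$

## 4 Construction

Throughout this section $\mu\le1$ and $n\mu\to\infty$. The construction depends on a last level $J$ and on noise variances $\eta_0,\dots,\eta_J>0$, which are chosen in Section 5. Put $a_l=\min(\eta_l,1)$. The four lemmas are proved in Section 7.1.

### 4.1 A pilot estimate

For $\hat f\in\mathscr P_j$ define

$$\rho^2=m_j\|\hat f-P_jf\|^2+m_j^{1-2s}.\tag{8}$$

By (4), $\|f-\hat f\|_\infty\le C\rho$. Set aside $n_0=\lceil(n/\mu)^{1/2}\rceil$ observations, and number the others $1,\dots,N$, where $N=n-n_0$.

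**Lemma 4.1** *There is a $\mu$-private estimate $\hat f\in\mathscr P_j$, based on the $n_0$ observations and with $j$ nonrandom, such that $\rho\le(n\mu)^{-c}$ with probability tending to one, uniformly on $\mathscr F$.*

### 4.2 Clipping with matched moments

Clipping at a height of order $\sqrt{\log n}$ would leave typical data unchanged, but in general it loses a logarithm. Clipping lower destroys normality. The next lemma restores as many joint moments as we need.

**Lemma 4.2** *Let $R\ge1$ be an integer. There are constants $C_0,C_R$, depending only on $R$, with the following property. Put*

$$T_l^2=C_0\{1+J-l+\log(1/a_l)\}.\tag{9}$$

*There is a randomized rule $y\mapsto(u_0,\dots,u_J)$ such that:*

*(a) $|u_l|\le\min(|y|,T_l)+C_R$ for every $y$ and $l$.*

*(b) If $y\sim N(g,1)$ with $|g|\le1$, each mixed moment of $(u_l)$ of total order at most $R$ is within $C_R|g|^{R+1}$ of the same moment of $(y+a_l^{1/2}\xi_l)$. Here the $\xi_l$ are independent standard normal variables, independent of $y$.*

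Apply this rule independently to the residuals $y_i=Y_i-\hat f(X_i)$, and call the results $u_{il}$.

### 4.3 The empirical transform

Let $\langle\cdot,\cdot\rangle_N$ be the empirical inner product, and let $\Gamma_Q=N^{-1}\sum_ip_Q(X_i)p_Q(X_i)'$.

Fix a bounded Lipschitz matrix function $A(\Gamma)$, one for level $0$ and one for all other levels, with two properties. If $\|\Gamma-I\|\le1/4$, it consists of those rows of the inverse lower Cholesky factor of $\Gamma$ that correspond to $\psi_Q$. If $\|\Gamma-I\|\ge1/2$, it is zero. Multiplication by a Lipschitz cutoff produces such a function.

For blocks of level $l\le J$ define

$$\tilde\psi_Q=A(\Gamma_Q)p_Q,\qquad U_Q=N^{-1/2}\sum_{i=1}^N\tilde\psi_Q(X_i)u_{il}.$$

Let $\Omega$ be the event that $\|\Gamma_Q-I\|\le1/4$ for all these blocks.

**Lemma 4.3** *(a) If $m_J\le N^{1-c}$, then $P(\Omega)\to1$. On $\Omega$ the $\tilde\psi_Q$ form an empirically orthonormal basis of $\mathscr P_J$.*

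*(b) For fixed $\hat f\in\mathscr P_j$ and $g=f-\hat f$,*

$$N\,E\Big[1_\Omega\sum_Q|\langle\tilde\psi_Q,g\rangle_N-\langle\psi_Q,g\rangle|^2\Big]\le C\rho^2 .$$

*(c) For any design and any numbers $|u_{il}|\le T$, changing one pair $(X_i,u_{il})$ changes the vector of all $U_Q$ of level $l$ by at most $CT(m_l/N)^{1/2}$.*

### 4.4 Noise, rescaling and completion

With independent standard normal vectors $\xi_Q$, put

$$W_Q=\langle\hat f,\psi_Q\rangle+N^{-1/2}\big(U_Q+\eta_l^{1/2}\xi_Q\big).\tag{10}$$

We shall see that the $W_Q$ are nearly independent $N(\theta_Q,v_lI)$ vectors, with $v_l=(1+a_l+\eta_l)/N$. The last step is as follows.

- If $n^*v_l\le1$, add noise to raise the variance at level $l$ to $1/n^*$.
- If $n^*v_l>1$ and $m_l\le(n^*)^{1/(2s+1)}$, leave the level unchanged.
- If $n^*v_l>1$ and $m_l>(n^*)^{1/(2s+1)}$, divide the level by $(n^*v_l)^{1/2}$.
- Fill the levels beyond $J$ with independent $N(0,1/n^*)$ variables.

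Write $r_l=m_l/(n^*)^{1/(2s)}$.

**Lemma 4.4** *Suppose the $W_Q$ are exactly independent $N(\theta_Q,v_lI)$ vectors, with any known variances satisfying*

$$n^*v_l\le1+\epsilon\{r_l^s+(n^*)^{-1/(4s+2)}\},\qquad l\le J.$$

*Then the result of the last step is within $C(\epsilon+r_J^{-s})$ of $G_{n^*,f}$ in total variation.*

## 5 Main Results

### 5.1 The necessary and sufficient condition

**Theorem 5.1** *Consider the model of Section 2.1. Let $n^*\le n$ and $n^*\to\infty$, and define $\kappa_n$ by (1). Let $\mu_n>0$, and let $k_n\ge1$ be integers.*

*(a) There are $\mu_n$-private maps yielding $Z_{n^*}$ if and only if $\mu_n\kappa_n\to\infty$.*

*(b) There are $k_n$-resistant maps yielding $Z_{n^*}$ if and only if $k_n/\kappa_n\to0$.*

**Remark 5.1:** The proof of necessity in (a) uses only (7). It therefore applies to $(\epsilon,\delta)$-differential privacy, with $\mu=\epsilon+\delta$.

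**Proof of sufficiency:** Part (b) follows from (a) and (7), by choosing $\mu$ with $\mu\kappa\to\infty$ and $k\mu\to0$. So assume $\mu\kappa\to\infty$. It is enough to define the maps for large $n$.

From (1), $\kappa\ge n^{2c_1}$ for some $c_1>0$ and large $n$. By decreasing $\mu$ we may assume $\mu\le n^{-c_1}$. Also $\kappa\le Cn/\sqrt{n^*}$, so

$$n\mu/\sqrt{n^*}\to\infty.\tag{11}$$

Let $R$ be a large fixed integer, specified below. Let $\omega\to\infty$ so slowly that $\omega\le\log n^*$ and $\omega^3=o(\mu^2\kappa^2)$. Choose $J$ with $r_J\asymp\omega$, and put

$$\eta_l=\frac{n}{n^*}\cdot\frac{r_l^s+\gamma}{\omega}.$$

*Privacy.* By (9), $T_l^2\le C\omega\log(2+1/r_l)$. The $r_l$ form a geometric sequence ending near $\omega$. Splitting the sum at $r_l=\gamma^{1/s}$ gives, in each of the three cases of (1),

$$\sum_{l\le J}\frac{r_l\log(2+1/r_l)}{r_l^s+\gamma}\le C\omega\Psi .$$

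Hence

$$\sum_{l\le J}\frac{m_lT_l^2}{n\eta_l}\le\frac{C\omega^3}{\kappa^2}=o(\mu^2).\tag{12}$$

If the changed pair belongs to the pilot sample, the output is a randomized function of the private estimate $\hat f$, and (6) holds.

Otherwise, couple the two runs of the algorithm so that $\hat f$ and the $u_{il}$ of all unchanged pairs agree. Condition on $\hat f$ and on all the $u_{il}$ in both runs. The two laws of (10) are then Gaussian with the same covariance. By Lemmas 4.2(a) and 4.3(c), the squared standardized distance between their means is at most a constant times the left side of (12). This is at most $\mu^2$ for large $n$. Mixing gives (6).

*Normality.* Condition on the pilot and the design, and suppose that $\Omega$ holds and $\rho\le(n\mu)^{-c}$. Put $g=f-\hat f$. The residuals $y_i$ are independent $N(g(X_i),1)$ variables. The vector with entries $\eta_l^{-1/2}U_Q+\xi_Q$ has the form

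$$\xi+\sum_{i=1}^N\sum_{l\le J}\beta_{il}u_{il},\qquad|\beta_{il}|^2\le\frac{Cm_l}{n\eta_l},$$

where $\xi$ is standard normal and the vectors $\beta_{il}$ are fixed. By (12) and the Cauchy–Schwarz inequality,

$$\sum_l|\beta_{il}|\le\beta:=C\mu(J+1)^{1/2}.$$

By (11), $J\le C\log(n\mu)$. In particular $\beta\to0$.

For any Borel set $D$, the derivatives of order $k$ of $z\mapsto P(z+\xi\in D)$ along unit vectors are bounded by a constant depending only on $k$. Following Lindeberg, replace $(u_{il})_l$ by $(y_i+a_l^{1/2}\xi_{il})_l$ for one $i$ at a time, and expand to order $R$. By Lemma 4.2(b), the expectations of the Taylor polynomials differ by at most $C\beta\|g\|_\infty^{R+1}$. By Lemma 4.2(a), the expected remainders are at most $C\beta^{R+1}$.

The total variation distance between the first and last laws is therefore at most

$$Cn\big(\beta\|g\|_\infty^{R+1}+\beta^{R+1}\big).$$

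Since $\|g\|_\infty\le C(n\mu)^{-c}$ and $\mu\le n^{-c_1}$, this tends to zero for a sufficiently large fixed $R$.

After the replacement, empirical orthonormality makes the $W_Q$ independent normal vectors, with covariances $v_lI$ and means $\langle\hat f,\psi_Q\rangle+\langle\tilde\psi_Q,g\rangle_N$. Since $v_l\ge1/N$, Lemma 4.3(b) shows that replacing these means by $\theta_Q$ costs at most $C\rho$ in expected total variation.

*The last step.* For $\omega\ge2$,

$$n^*v_l\le\frac{n^*(1+2\eta_l)}{N}\le\frac nN\Big\{1+\frac2\omega\big(r_l^s+n^{-1/(4s+2)}\big)\Big\}.$$

By (11), $n/N=1+O((n\mu)^{-1/2})=1+o((n^*)^{-1/4})$. As $4s+2>4$, Lemma 4.4 applies with $\epsilon\to0$ and $r_J\to\infty$. All the bounds are uniform on $\mathscr F$. $\square$

Necessity is proved in Sections 7.2 and 7.3.

### 5.2 The converse map and synthetic samples

Say that maps *yield a synthetic sample of size $n^*$* if (5) holds with $G_{n^*,f}$ replaced by the law of $n^*$ regression observations.

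**Theorem 5.2** *Under the assumptions of Theorem 5.1, both of its statements remain true when $Z_{n^*}$ is replaced by a synthetic sample of size $n^*$.*

**Proof:** Privacy and resistance survive further processing. So it suffices to give unconstrained maps in both directions between $Z_n$ and a regression sample of size $n$. Theorem 5.1 with $\mu=1$ and $n^*=n$ gives one direction.

For the other, take $n^*=n$ and $r_J\asymp\log n$. By adding and subtracting independent noise, split $Z_n$ into independent location problems of sizes $n_1=\lceil\sqrt n\rceil$ and $n-n_1$. Projecting the first onto $\mathscr P_j$, with $m_j\asymp\log n$, gives a pilot $\hat f$ with $E\rho^2\to0$. Lemma 4.4 converts the second, with vanishing error, into independent $N(\theta_Q,I/n)$ vectors $Z_Q$.

Draw $X_1,\dots,X_n$ from $H$ and form the $\tilde\psi_Q$ with $N=n$. On $\Omega$ set

$$Y_i=\hat f(X_i)+\sum_Q\tilde\psi_Q(X_i)'\big(Z_Q-\langle\hat f,\psi_Q\rangle\big)+\xi_i^\perp .$$

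Here $\xi^\perp$ is standard normal on the orthogonal complement in $\mathbb R^n$ of the evaluations of $\mathscr P_J$. Off $\Omega$ set $Y=0$.

Given the pilot and a design in $\Omega$, the vector $Y$ is normal with identity covariance. With $g=f-\hat f$, the squared distance of its mean from $(f(X_i))_i$ is at most

$$n\sum_Q|\langle\tilde\psi_Q,g\rangle_n-\langle\psi_Q,g\rangle|^2+\sum_i(f-P_Jf)^2(X_i).$$

The expectation of this quantity on $\Omega$ tends to zero, by Lemma 4.3(b) and (2). $\square$

## 6 Asymptotic Relative Sufficiency

**Theorem 6.1** *In the model of Section 2.1, there are $\mu_n$-private maps yielding $Z_{n^*}$ for some $n^*\le n$ with $n^*/n\to1$ if and only if*

$$\mu_n\,n^{(2s-1)/(4s)}\to\infty .$$

*There are $k_n$-resistant maps of this kind if and only if $k_n=o(n^{(2s-1)/(4s)})$.*

**Proof:** When $n^*/n\to1$ we have $\kappa\asymp n^{(2s-1)/(4s)}\Psi^{-1/2}$. The factor $\Psi$ is bounded below, which gives necessity. By letting $n^*/n$ approach one slowly, we can make $\Psi$ smaller in order than any prescribed sequence tending to infinity. This gives sufficiency. $\square$

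The second column of the table in Section 1 is (1) with $\gamma=n^{-1/(4s+2)}$.

For example, take $d=1$, $\alpha=2$ and $k=\lfloor n^{0.36}\rfloor$. After an arbitrary attack of size $k$, one can still produce a clean location problem of size $(1-o(1))n$. No map can produce one of size $n$.

## 7 Proofs

### 7.1 The lemmas of Section 4

**Proof of Lemma 4.1:** Put $q=(n\mu)^{1/8}$, so that $n_0\ge n_0\mu\ge q^4$. Choose $j$ with $m_j\asymp q$. Estimate $\theta_Q$ at the levels $l\le j$ by the average of $\psi_Q(X_i)[Y_i]_q$ over the pilot sample.

Changing one pair changes this vector by at most $Cq\,m_j^{1/2}/n_0$. It is therefore made $\mu$-private by adding to each coordinate normal noise with standard deviation $Cq\,m_j^{1/2}/(n_0\mu)$.

By (4), $E(Y^2\mid X)\le C$. So the squared bias from clipping is $O(q^{-2})$, the total sampling variance is $O(q^{-3})$, and the total variance of the added noise is $O(q^{-4})$. Hence $E\rho^2\le C(q^{-1}+q^{1-2s})$. Markov's inequality completes the proof. $\square$

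**Proof of Lemma 4.2:** Constants in this proof depend only on $R$. Let $\pi$ be the product of $J+1$ copies of the Gauss–Hermite distribution on $R+1$ points. Each factor has bounded support and the standard normal moments up to order $2R+1$.

For multi-indices $\nu$ with $1\le|\nu|\le R$, let $\mathrm{He}_\nu$ be the product of the monic Hermite polynomials of degrees $\nu_l$. Under $\pi$ these are bounded, centered and orthogonal. Moreover

$$E\,\mathrm{He}_\nu(v)^2=\nu!,\qquad E\,\mathrm{He}_\nu(v+w)=w^\nu .$$

Put $w_l(y)=([y]_{T_l}-y)/a_l^{1/2}$. We take $C_0\ge1$, so $w(y)=0$ for $|y|\le1$. With norms taken under the standard normal law,

$$\|w_l\|_{2R}\le Ca_l^{-1/2}e^{-T_l^2/(8R)}.$$

By (9), a large $C_0$ makes $\sum_l\|w_l\|_{2R}$ as small as we wish, uniformly in $J$ and the $a_l$. By Hölder's inequality the same is then true of

$$\sum_\nu\|w^\nu\|_2\le\sum_{k=1}^R\Big(\sum_l\|w_l\|_{2R}\Big)^k .$$

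Let $q_\nu$ vanish outside $[-1,1]$ and be a polynomial of degree at most $2R$ on that interval. Choose it so that $q_\nu+w^\nu$ is orthogonal, under the standard normal law, to all polynomials of degree at most $2R$. This is a linear system with a fixed nonsingular matrix, so $\sup|q_\nu|\le C\|w^\nu\|_2$.

For large $C_0$ the function

$$1+\sum_\nu q_\nu(y)\,\mathrm{He}_\nu(v)/\nu!$$

is therefore a probability density in $v$ with respect to $\pi$, for every $y$. Draw $v$ from it and put

$$u_l=[y]_{T_l}+a_l^{1/2}v_l=y+a_l^{1/2}(v_l+w_l(y)).$$

Then (a) holds. Considering $|y|\le1$ and $|y|>1$ separately gives

$$E\{\mathrm{He}_\nu(v+w(y))\mid y\}=q_\nu(y)+w(y)^\nu .$$

A monomial in $u$ of order at most $R$ is a linear combination of terms $y^i\mathrm{He}_\nu(v+w)$ with $i+|\nu|\le R$. The number of terms and their coefficients are bounded. The terms with $\nu=0$ agree with their Gaussian counterparts.

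For $\nu\ne0$ the Gaussian counterpart has mean zero, while ours has mean

$$E_0\big[e^{gy-g^2/2}\,y^i\,(q_\nu+w^\nu)\big].$$

Expand $e^{gy-g^2/2}=\sum_kg^k\mathrm{He}_k(y)/k!$. The terms with $k\le R$ contribute nothing, by orthogonality. The rest contribute $O(|g|^{R+1})$, by the Cauchy–Schwarz inequality. This proves (b). $\square$

**Proof of Lemma 4.3:** (a) Each entry of $\Gamma_Q$ averages $N$ independent variables whose size and variance are at most $Cm_l$. Bernstein's inequality gives $P(\Omega^c)\le Cm_Je^{-cN/m_J}\to0$.

On $\Omega$, the entries of $\tilde\psi_Q$ are empirically orthonormal and empirically orthogonal to $\mathscr P_{l-1}$. Different blocks of one level have disjoint supports. A count of dimensions finishes (a).

(b) Let $g_Q=(g-P_{l-1}g)1_Q$. On $\Omega$,

$$\langle\tilde\psi_Q,g\rangle_N-\langle\psi_Q,g\rangle
=A(\Gamma_Q)\{\langle p_Q,g_Q\rangle_N-\langle p_Q,g_Q\rangle\}+\{A(\Gamma_Q)-A(I)\}\langle p_Q,g_Q\rangle .$$

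We have $|p_Q|^2\le Cm_l$ and $E\|\Gamma_Q-I\|^2\le Cm_l/N$. So each term has second moment at most $Cm_l\|g_Q\|^2/N$. The quantity in (b) is thus at most

$$C\sum_lm_l\|g-P_{l-1}g\|^2\le Cm_j\|g\|^2+C\sum_{l>j}m_l\|f-P_{l-1}f\|^2\le C\rho^2 .$$

(c) At most two blocks of level $l$ are affected. For one of them write $U_Q=A(\Gamma)S$, where $S=N^{-1/2}\sum_ip_Q(X_i)u_{il}$. Let $\Gamma_1,S_1$ be the values after the change. Then

$$|S-S_1|\le CT(m_l/N)^{1/2},\qquad\|\Gamma-\Gamma_1\|\le Cm_l/N .$$

If $A(\Gamma)=A(\Gamma_1)=0$ there is nothing to prove. By symmetry suppose $A(\Gamma)\ne0$, so that $\|\Gamma\|\le2$. Since $1_Q$ is in the span of $p_Q$, the block contains at most $2NH(Q)$ design points. Hence $|S|\le CT(N/m_l)^{1/2}$. Now use

$$A(\Gamma)S-A(\Gamma_1)S_1=A(\Gamma_1)(S-S_1)+\{A(\Gamma)-A(\Gamma_1)\}S.\qquad\square$$

**Proof of Lemma 4.4:** Put $E_l=m_l$ if $m_l\le(n^*)^{1/(2s+1)}$, and $E_l=n^*\|P_lf-P_{l-1}f\|^2$ otherwise. The Kullback–Leibler divergence of the output from $G_{n^*,f}$ is at most

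$$C\sum_{l\le J}(n^*v_l-1)_+^2E_l+n^*\|f-P_Jf\|^2 .$$

The coarse levels contribute through their variances, and the rescaled levels through their means. By (2),

$$\sum_lr_l^{2s}E_l\le C,\qquad\sum_lE_l\le C(n^*)^{1/(2s+1)},\qquad n^*\|f-P_Jf\|^2\le Cr_J^{-2s}.$$

Pinsker's inequality gives the result. $\square$

### 7.2 Necessity: two point problems

Suppose that necessity fails in Theorem 5.1. Along a subsequence there are then maps whose error in (5) is at most $\delta=\delta_n\to0$, and which are either

$$\mu\text{-private with }\mu\kappa\le C_1,\qquad\text{or}\qquad k\text{-resistant with }\kappa/k\le C_1.\tag{13}$$

In the second case $\delta$ also bounds the error under attack. We may assume that $n^*/n$ converges and that $\delta\ge1/\log n$.

We first construct a family of bumps. From now on a cube of level $l$ means a dyadic cube of side $2^{-l}$. Fix an integer $r>\alpha$ and the polynomial $\prod_i\{t_i(1-t_i)\}^{r+1}$ on the unit cube. Let $r'$ be its degree. Choose $j_0$ so that $2^{j_0d}$ exceeds the dimension of the polynomials of degree at most $r'$.

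Given a cube $Q$ of level $l$, place a rescaled copy of this polynomial on each of its subcubes of level $l+j_0$. Choose a linear combination $b_Q$ of these copies that has $\|b_Q\|=1$ and is orthogonal in $L_2(H)$ to all polynomials of degree at most $r'$. Its derivatives of order $i\le r$ are bounded by $C2^{li}m_l^{1/2}$.

We use only levels divisible by $j_0$. A coarser bump is then a polynomial on $Q$, so the $b_Q$ are orthonormal. By (3),

$$\sum_Q\vartheta_Qb_Q\in\mathscr F\quad\text{whenever}\quad\sum_Qm_l^{2s}\vartheta_Q^2\le c.\tag{14}$$

Now suppose that $s<1$ or $\lim n^*/n<1$. Then $\kappa\le Cn(n^*)^{-(2s+1)/(4s)}$, and the reverse inequality holds up to a constant $C_2$ that may depend on the limit.

Fix a large number $M$. Take a level with $m_l\asymp M(n^*)^{1/(2s)}$, and let $f=cm_l^{-s}b_Q\in\mathscr F$. Then

$$\|G_{n^*,f}-G_{n^*,0}\|_{TV}\ge cM^{-s}.$$

Couple the regression samples under $0$ and $f$ pair by pair. The expected number of differing pairs is at most

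$$n\int|f|\,dH\le Cnm_l^{-s-1/2}\le CC_2M^{-s-1/2}\kappa .$$

For a private map, apply (7). For a resistant map, let the adversary substitute the coupled sample whenever it differs in at most $k$ pairs, and apply Markov's inequality. In either case (13) gives

$$cM^{-s}\le2\delta+CC_1C_2M^{-s-1/2}.$$

This is false for large $M$ and $n$.

### 7.3 Necessity: the case $s\ge1$ and $n^*/n\to1$

Here $\gamma\to0$. We show that the map must reproduce a certain score statistic very accurately, and then we move that statistic.

**Step 1: a prior.** Choose a set of $\Lambda$ levels, all divisible by $j_0$, as follows.

- If $s>1$, take one level with $m_l\asymp\omega(n\gamma^2)^{1/(2s)}$. Here $\omega\to\infty$ and $\omega^s\le\min(\gamma^{-1/2},\delta^{-1/2})$.
- If $s=1$, take all such levels with $\gamma^{2/3}\le m_l/\sqrt n\le\gamma^{1/3}$. Then $\Lambda\asymp L$.

Let $m_-$ and $m_+$ be the smallest and largest $m_l$ used. Sums over $Q$ now run over the cubes of these levels, and $l$ denotes the level of $Q$. Let $\sigma_Q$ be independent uniform signs, and put

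$$t_l^2=\frac{c\,n\,m_l^{-2s-1}}{\Lambda},\qquad\vartheta_Q=t_l\sigma_Q,\qquad f_\sigma=n^{-1/2}\sum_Q\vartheta_Qb_Q .$$

By (14), $f_\sigma\in\mathscr F$. From $\gamma\ge n^{-1/(4s+2)}$ and the choice of levels,

$$\sum_lt_l^2\to0,\qquad m_+^s=o(\sqrt n),\qquad m_+m_-^{-2s}\le Cn^{-c},\qquad \frac{m_+^2}{m_-^2}\le n^{1/9},\qquad\frac{\kappa^2m_+}{n}\le C\gamma^{1/3}.\tag{15}$$

Define

$$\zeta=\gamma\sqrt n\,m_-^{-s}+\sqrt\delta,\qquad v^2=\Lambda\,\zeta\,m_-^{s-1}/\sqrt n .$$

Then $\zeta\to0$, and $\zeta\asymp\omega^{-s}$ when $s>1$.

**Step 2: removing the design.** Let $\mathbf B$ be the matrix with entries $b_Q(X_i)/\sqrt n$. Put $\Gamma=\mathbf B'\mathbf B$ and $S=\mathbf B'Y$. Since $\sum_Qb_Q^2\le Cm_+$, every fixed vector $z$ satisfies

$$E|(\Gamma^{1/2}-I)z|^2\le E|(\Gamma-I)z|^2\le C(m_+/n)|z|^2.\tag{16}$$

Write $\mathbf B=\mathbf O\Gamma^{1/2}$, where $\mathbf O$ has orthonormal columns. The true model is $Y=\mathbf B\vartheta+e$. Consider instead the model $Y=\mathbf O\vartheta+e$. Since $|\vartheta|^2\le Cnm_-^{-2s}$, (15) and (16) show that the two models are within $O(n^{-c})$ in total variation, for every $\sigma$.

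In Steps 2 and 3 we work in the modified model, where the map has error at most $2\delta$. There $\tilde S=\mathbf O'Y$ is $N(\vartheta,I)$ given $\sigma$, independently of the design. Given the data, the $\sigma_Q$ are independent with means $\tanh(t_l\tilde S_Q)$. Also $S=\Gamma^{1/2}\tilde S$, so by (15) and (16),

$$\sum_Qm_l^{-2}E(S_Q-\tilde S_Q)^2\le\frac{Cm_+^2}{nm_-^2}\le Cv^2.\tag{17}$$

**Step 3: the output is close to the scores.** Let $Z$ be the output of the map, and put $V_Q=(n^*/\sqrt n)\int b_Qh\,dZ$. On an enlarged probability space there is a vector $V^\circ$ with two properties. Given $\sigma$, it has the law that $V$ would have under $G_{n^*,f_\sigma}$. The event $\mathcal E=\{V=V^\circ\}$ has probability at least $1-2\delta$ given each $\sigma$.

Put $c_l=m_l^s/\sqrt n\le1$, and consider the loss

$$\ell(z)=\sum_Qc_l\{\sigma_Q-\tanh(t_lz_Q)\}^2 .$$

The variables $\sigma_Qt_l\tilde S_Q$ are independent $N(\tau,\tau)$ with $\tau=t_l^2$. The variables $\sigma_Qt_lV_Q^\circ$ are independent $N(\tau,\tau)$ with $\tau=t_l^2n^*/n$. The function $(1-\tanh)^2$ has two bounded derivatives. So its mean under $N(\tau,\tau)$ is Lipschitz in $\tau$, and its variance is at most $C\tau$. It follows that

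$$|E\ell(V^\circ)-E\ell(\tilde S)|\le C\gamma\sum_lc_lm_lt_l^2\le C\gamma\sqrt n\,m_-^{-s},$$

$$\operatorname{Var}\ell(V^\circ)+\operatorname{Var}\ell(\tilde S)\le C\sum_lc_l^2m_lt_l^2\le C .$$

By the Cauchy–Schwarz inequality,

$$E[\{\ell(V)-\ell(\tilde S)\}1_{\mathcal E}]\le C\zeta.\tag{18}$$

Let $\Delta_Q=\tanh(t_l\tilde S_Q)-\tanh(t_lV_Q)$ and $D=\sum_Qc_l\Delta_Q^2$. Then

$$\ell(V)-\ell(\tilde S)=D+2\sum_Qc_l\Delta_Q\{\sigma_Q-\tanh(t_l\tilde S_Q)\}.$$

Given the data, the output is independent of $\sigma$. So, given the data and the output, the last term has mean zero and variance at most $4D$. Let $\pi$ be the conditional probability of $\mathcal E$. The conditional mean of $\{\ell(V)-\ell(\tilde S)\}1_{\mathcal E}$ is at least

$$\pi D-2\{D\pi(1-\pi)\}^{1/2}\ge\tfrac12\pi D-2(1-\pi).$$

With (18), this gives $E[D1_{\mathcal E}]\le C\zeta$.

Define $d_Q=V_Q-\tilde S_Q$ when $\mathcal E$ occurs and both $t_l|V_Q|$ and $t_l|\tilde S_Q|$ are at most one. Put $d_Q=0$ otherwise. Then $t_l|d_Q|\le C|\Delta_Q|1_{\mathcal E}$. In both cases of Step 1 we have $c_lt_l^2\asymp\sqrt n\,m_-^{1-s}/(\Lambda m_l^2)$. Therefore

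$$\sum_Qm_l^{-2}E\,d_Q^2\le Cv^2.\tag{19}$$

**Step 4: choosing a location.** Consider the cubes $I$ that lie a fixed number $j_1$ of levels below the finest level used. They have $H(I)\asymp1/m_+$. Let $\bar b_Q(I)$ be the $H$-average of $b_Q$ over $I$, and put

$$a_Q(I)=\bar b_Q(I)/m_l,\qquad\chi(I)=\sum_Q\bar b_Q(I)^2/m_l\le C\Lambda .$$

For $j_1$ large, the bound on the gradient of $b_Q$ gives $\sum_IH(I)\bar b_Q(I)^2\ge1/2$. Hence $\sum_IH(I)\chi(I)\ge\Lambda/2$. So the cubes with $\chi(I)\ge\Lambda/4$ have total $H$-measure at least $c$.

By Jensen's inequality and orthonormality, every vector $z$ satisfies

$$\sum_IH(I)\{a(I)'z\}^2\le\sum_Qm_l^{-2}z_Q^2 .$$

Apply this to (17) and (19), and recall that those expectations include an average over $\sigma$. We obtain a fixed $\sigma$, and a cube $I$ with $\chi(I)\ge\Lambda/4$, such that $a=a(I)$ satisfies

$$E_\sigma(a'd)^2+E_\sigma\{a'(S-\tilde S)\}^2\le Cv^2 .$$

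The vector $a$ has at most one nonzero entry at each level. By Chebyshev's inequality, $a'd=a'(V-\tilde S)$ except on an event of probability at most $2\delta+C\sum_lt_l^2\to0$. Thus

$$a'V-a'S=O_P(v).\tag{20}$$

By Step 2, (20) also holds in the true model with $f=f_\sigma$. We work in that model from now on.

**Step 5: moving the score.** Put $T=(L/3)^{1/2}$. Let $k_0\to\infty$ with $k_0=o(\kappa)$.

Form $\mathbf x'$ from $\mathbf x$ as follows. Independently for each $i$ with $X_i\in I$, and with probability $p=k_0/(nH(I))$, replace $e_i$ by an independent standard normal variable conditioned to exceed $T$. By (15), $p\to0$. With probability tending to one, at most $2k_0$ pairs are changed.

The $\chi^2$ divergence of the law of one pair of $\mathbf x'$ from that of one pair of $\mathbf x$ is at most $H(I)p^2/(1-\Phi(T))$. Also $1-\Phi(T)\ge ce^{-T^2}\ge c\gamma^{1/3}$. By (15), $n$ times this divergence is at most

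$$\frac{Ck_0^2m_+}{n\gamma^{1/3}}\le C(k_0/\kappa)^2\to0 .$$

So the total variation distance between the laws of $\mathbf x$ and $\mathbf x'$ tends to zero. Consequently (20) also holds when the map and $S$ are evaluated at $\mathbf x'$.

The function $\sum_Qa_Qb_Q$ is bounded by $C\Lambda$, and its average over $I$ is $\chi(I)\asymp\Lambda$. A replaced error has mean of order $T$ and second moment $O(T^2)$. Hence $a'S(\mathbf x')-a'S(\mathbf x)$ has mean

$$u\asymp k_0T\Lambda/\sqrt n$$

and variance $O(u^2/k_0)$. In particular it equals $u(1+o_P(1))$.

Substituting the definitions of $v$ and $\kappa$ gives

$$\frac uv\asymp\frac{k_0}{\kappa}\times\begin{cases}\omega^{1/2},&s>1,\\ \zeta^{-1/2},&s=1.\end{cases}$$

The last factor tends to infinity. We may therefore choose $k_0$ so that also $v=o(u)$.

Let $F(\mathbf x)$ be the expectation of $\exp(\mathrm i\pi a'V/u)$ over the randomization of the map, where $\pi$ now has its usual meaning. By (20) and the preceding calculation,

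$$F(\mathbf x)=e^{\mathrm i\pi a'S(\mathbf x)/u}+o_P(1),\qquad F(\mathbf x')=-e^{\mathrm i\pi a'S(\mathbf x)/u}+o_P(1).$$

Thus $E|F(\mathbf x)-F(\mathbf x')|\to2$. Either the real or the imaginary part of $F$, call it $F_1$, satisfies

$$E|F_1(\mathbf x)-F_1(\mathbf x')|\ge1-o(1).\tag{21}$$

If the map is private as in (13), then (7) bounds the left side of (21) by $2k_0\mu\to0$. This is a contradiction.

If the map is resistant as in (13), then $2k_0\le k$ for large $n$. Let one adversary submit whichever of $\mathbf x,\mathbf x'$ has the larger value of $F_1$, and let another submit the one with the smaller value. Both submit $\mathbf x$ if the two samples differ in more than $k$ pairs. By (21), the two resulting expectations of $F_1$ differ by at least $1-o(1)$. But each is within $2\delta$ of the expectation under $G_{n^*,f_\sigma}$ of the same function bounded by one. This is again a contradiction.

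The proof of Theorem 5.1 is complete. $\square$
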